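\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\osc}{osc}

\title{\bf Persistent Graphs and Agreement under Arc Balance:\\ A Short Proof by Matrix Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Johansson characterized agreement in a time-varying social network through its persistent arcs, those of infinite total weight, assuming that the weights of these arcs stay within a fixed ratio of each other. Their three theorems concern $\epsilon$-agreement in discrete time, for stochastic weights with self-weights bounded away from zero, and both agreement and $\epsilon$-agreement for Carath\'eodory solutions in continuous time. This paper gives a short, self-contained proof of all three, including the convergence rates. Every necessity statement comes from one inequality about deleting arcs. Sufficiency comes from an entrywise lower bound on the transition matrix, which in continuous time is a single matrix exponential. The resulting rates are slightly better than the original ones.
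\end{abstract}

{\bf Keywords:} Consensus, Persistent Graphs, Arc Balance, Comparison Principle

\section{Introduction}

A basic model of opinion formation lets each member of a social network repeatedly average the beliefs of others. When the weights are fixed, this is DeGroot's model \cite{degroot}, and agreement is decided by the powers of one stochastic matrix. When they vary, it is decided by products of such matrices \cite{hajnal,seneta}.

The same dynamics drive the coordination of autonomous agents. There, agreement is known under connectivity conditions that hold uniformly in time \cite{jlm,moreau,renbeard}. Weights that fade away can be handled when influence is reciprocal \cite{ht,mg,mh}. Shi and Johansson \cite{sj} dispensed with reciprocity. They call an arc \emph{persistent} if its total weight is infinite, and they assume \emph{arc balance}: at each time, the persistent weights are within a fixed ratio of each other. In continuous time, agreement then holds exactly when some node reaches all others along persistent arcs. It is uniformly exponential exactly when, in addition, each persistent arc collects a fixed weight in every time window of some fixed length. The second statement also holds in discrete time, for stochastic weights with self-weights bounded away from zero. Related or more general criteria appear in \cite{xia,pcc,pc,ccp}.

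The proof in \cite{sj} estimates individual beliefs, moving outward from a root one layer of the graph at a time. In continuous time, each layer needs a new stopping time and new Gr\"onwall estimates. Necessity takes four further arguments. Propagation of this kind, by layers or by nodes, is also the method of \cite{moreau,xia,ccp}.

The aim here is to prove the three theorems of \cite{sj}, with their rates, without following individual beliefs through the graph. Two observations do most of the work.
\begin{itemize}
\item Under arc balance, the continuous-time system matrix dominates a linear combination of the identity and the \emph{constant} adjacency matrix of the persistent graph. These lower bounds commute with each other, so they integrate to one matrix exponential. That exponential accounts for all paths at once.
\item Some node always supplies at least a share $1/n$ of the belief of node $1$. If deleting a set of arcs leaves no root, this share can spread to everyone only through the deleted arcs. Deleting the non-persistent arcs gives the connectivity condition, and deleting all arcs gives the window condition.
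\end{itemize}
The remaining ingredients are classical. We prove them as well, and credit them in Section 5.

Section 2 fixes the model and the notation. Section 3 treats discrete time and Section 4 continuous time. Section 5 compares the argument with earlier ones, and Section 6 concludes.

\section{Problem Definition}

Let $\G_*=(\V,\E_*)$ be a digraph without loops on $\V=\{1,\dots,n\}$, $n\ge2$. A \emph{center} of a digraph is a node from which every node is reachable, and a digraph with a center is \emph{quasi-strongly connected}. The \emph{diameter} is the largest distance from $i$ to $j$ over all pairs with $j$ reachable from $i$.

Each arc $(j,i)\in\E_*$ has a weight $W_{ij}(t)\ge0$, and $W_{ij}=0$ for all other pairs $j\ne i$. In discrete time there are also self-weights $W_{ii}(t)\ge0$. Starting at a time $t_0\ge0$, the beliefs $x(t)\in\mathbb{R}^n$ follow either
\begin{equation}\label{dt}
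x_i(t+1)=\sum_{j}W_{ij}(t)x_j(t)
\end{equation}
or
\begin{equation}\label{ct}
\dot x_i(t)=\sum_{j\ne i}W_{ij}(t)\big(x_j(t)-x_i(t)\big).
\end{equation}
For \eqref{dt}, all times are integers. Put $\osc(x)=\max_ix_i-\min_ix_i$ and $\HH(t)=\osc(x(t))$.

\begin{defn}
\emph{Global agreement} means that $\HH(t)\to0$ for all $t_0$ and $x(t_0)$. \emph{Global $\epsilon$-agreement} means that there are $\epsilon\in(0,1)$ and $T_0>0$ with $\HH(t+T_0)\le\epsilon\HH(t)$ for all $t_0$, all $x(t_0)$ and all $t\ge t_0$.
\end{defn}

The initial time is arbitrary, as it is in the proofs of \cite{sj}. To treat both models together, for $f\ge0$ and $s\le t\le\infty$ we write
\[
f[s,t]=\sum_{s\le u<t}f(u)\quad\text{for \eqref{dt}},\qquad
f[s,t]=\int_s^tf(u)\,du\quad\text{for \eqref{ct}}.
\]

\begin{defn}
An arc $(j,i)\in\E_*$ is \emph{persistent} if $W_{ij}[s,\infty]=\infty$ for every $s\ge0$. These arcs form the \emph{persistent graph} $\G^p=(\V,\E^p)$.
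\end{defn}

Let $d_0$ be the diameter of $\G^p$ and let $N$ be its adjacency matrix: $N_{ij}=1$ if $(j,i)\in\E^p$, and $N_{ij}=0$ otherwise. For $F\subseteq\E_*$ set
\[
w_F(t)=\sum_{(j,i)\in F}W_{ij}(t),\qquad \theta=w_{\E_*\setminus\E^p}.
\]
Each non-persistent weight has a finite tail, so we can fix a time $s_0$ with
\begin{equation}\label{tail}
\theta[s_0,\infty]\le\frac1{3n}.
\end{equation}

Inequalities between vectors or matrices are entrywise. We write $\one_S$ for the indicator vector of $S\subseteq\V$, with $\one=\one_\V$ and $\ee_r=\one_{\{r\}}$. A matrix $P$ is \emph{stochastic} if $P\ge0$ and $P\one=\one$. The \emph{transition matrix} is defined by $x(t)=\Phi(t,s)x(s)$ for $t\ge s$. Under the assumptions below it is stochastic in both models. Hence $\HH$ is non-increasing, and global $\epsilon$-agreement implies global agreement.

\section{Discrete-time Belief Evolution}

The assumptions are those of \cite{sj}.

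\medskip
\noindent{\bf A1} \emph{(Stochasticity)} Every matrix $W(t)=(W_{ij}(t))$ is stochastic.

\noindent{\bf A2} \emph{(Self-confidence)} For some $\eta\in(0,1)$, we have $W_{ii}(t)\ge\eta$ for all $i$ and $t$.

\noindent{\bf A3} \emph{(Arc Balance)} For some $A>1$, we have $W_{km}(t)\le AW_{ij}(t)$ for all $t$ and all $(j,i),(m,k)\in\E^p$.

\begin{thm}\label{thm1}
Under A1, A2 and A3, system \eqref{dt} achieves global $\epsilon$-agreement if and only if
\begin{itemize}
\item[(a)] $\G^p$ is quasi-strongly connected, and
\item[(b)] for some $a_*>0$ and some integer $T_*>0$, we have $W_{ij}[t,t+T_*]\ge a_*$ for all $t\ge0$ and $(j,i)\in\E^p$.
\end{itemize}
In that case, for all $t\ge t_0$,
\begin{equation}\label{rate1}
\HH(t+d_0T_*)\le\Big(1-\eta^{d_0T_*}\min\{1,a_*\}^{d_0}\Big)\HH(t).
\end{equation}
\end{thm}

\begin{remark}
The weights are at most $1$, so $a_*\le T_*$ and $\min\{1,a_*\}\ge a_*/T_*$. Thus \eqref{rate1} implies the bound in \cite[Theorem 1]{sj}, whose factor is $1-\frac12\eta^{d_0T_*}(a_*/T_*)^{d_0}$.
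\end{remark}

\subsection{Necessity}

Assume A1, and let $F\subseteq\E_*$ contain every arc that leaves a node set $S$. Then $W(u)\one_S\le\one_S+w_F(u)\one$. Indeed, entry $i$ on the left is $\sum_{j\in S}W_{ij}(u)$, which is at most $1$ for $i\in S$ and at most $w_F(u)$ for $i\notin S$. Since each $W(u)$ is stochastic, iteration gives
\begin{equation}\label{leak}
\Phi(t,s)\one_S\le\one_S+w_F[s,t]\,\one.
\end{equation}
The rest of this subsection uses the dynamics only through \eqref{leak} and the stochasticity of $\Phi$. We state it for both models.

\begin{lem}\label{delete}
Suppose that $\Phi$ is stochastic and satisfies \eqref{leak}. If $(\V,\E_*\setminus F)$ has no center, then for all $s\le t$,
\[
\max_{r\in\V}\ \osc\big(\Phi(t,s)\ee_r\big)\ge\frac1n-w_F[s,t].
\]
\end{lem}

\begin{proof}
Choose $r$ with $\Phi_{1r}(t,s)\ge1/n$. Let $S\ni r$ be the set of nodes reachable from $r$ without using $F$. Every arc leaving $S$ lies in $F$. Since there is no center, some node $i$ lies outside $S$. Row $i$ of \eqref{leak} gives $\Phi_{ir}(t,s)\le w_F[s,t]$.
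\end{proof}

\begin{prop}\label{nec}
Suppose that $\Phi$ is stochastic and satisfies \eqref{leak}.
\begin{itemize}
\item[(i)] Global agreement implies that $\G^p$ is quasi-strongly connected.
\item[(ii)] Under A3, global $\epsilon$-agreement implies that there are $a_*,T_*>0$ with $W_{ij}[t,t+T_*]\ge a_*$ for all $t\ge0$ and $(j,i)\in\E^p$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Suppose that $\G^p$ has no center, and take $F=\E_*\setminus\E^p$. By Lemma \ref{delete} and \eqref{tail}, $\max_r\osc(\Phi(t,s_0)\ee_r)\ge2/(3n)$ for all $t\ge s_0$. So one of these $n$ solutions does not reach agreement.

(ii) Choose $k$ with $\epsilon^k\le1/(3n)$ and put $T=kT_0$. Then $\osc(\Phi(s+T,s)\ee_r)\le1/(3n)$ for all $r$ and $s$. A graph without arcs has no center, so Lemma \ref{delete} applies with $F=\E_*$. For $s\ge s_0$ and $(j,i)\in\E^p$ we obtain, using A3 and \eqref{tail},
\[
\frac2{3n}\le w_{\E_*}[s,s+T]\le n^2A\,W_{ij}[s,s+T]+\frac1{3n}.
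\]
Taking $s=t+s_0$ proves the claim with $T_*=s_0+T$ and $a_*=1/(3n^3A)$.
\end{proof}

This proves that (a) and (b) are necessary in Theorem \ref{thm1}.

\subsection{Sufficiency}

The next lemma is Markov's contraction estimate for a matrix with a positive column \cite{seneta}, in the form needed for both models.

\begin{lem}\label{markov}
Let $\G^p$ be quasi-strongly connected. If $P$ is stochastic and $P\ge\kappa(I+cN)^{d_0}$, where $\kappa>0$ and $0<c\le1$, then $\osc(Px)\le(1-\kappa c^{d_0})\osc(x)$ for all $x$.
\end{lem}

\begin{proof}
Let $r$ be a center and put $\delta=\kappa c^{d_0}$. Each node $i$ is at some distance $d\le d_0$ from $r$, so $P_{ir}\ge\kappa c^d(N^d)_{ir}\ge\delta$. Thus $P-\delta\one\ee_r^{T}$ is nonnegative with row sums $1-\delta$. All entries of $Px-\delta x_r\one$ therefore lie between $(1-\delta)\min_ix_i$ and $(1-\delta)\max_ix_i$.
\end{proof}

Now assume (a) and (b), and put $c=\min\{1,a_*\}$. By A2 we can write $W(u)=\eta(I+B(u))$, where $B(u)\ge0$ and $B_{ij}(u)\ge W_{ij}(u)$ for $i\ne j$. Expand the product over one window and drop the terms of degree two or more:
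\[
\Phi(t+T_*,t)\ge\eta^{T_*}\Big(I+\sum_{u=t}^{t+T_*-1}B(u)\Big)\ge\eta^{T_*}(I+cN).
\]
Hence $\Phi(t+d_0T_*,t)\ge\eta^{d_0T_*}(I+cN)^{d_0}$, and Lemma \ref{markov} gives \eqref{rate1}. Theorem \ref{thm1} is proved.\hfill$\square$

\section{Continuous-time Belief Evolution}

Solutions of \eqref{ct} are meant in the sense of Carath\'eodory: they are locally absolutely continuous and satisfy the equation almost everywhere.

\medskip
\noindent{\bf A4} \emph{(Continuity)} Each weight is continuous almost everywhere, and every initial condition $(t_0,x(t_0))$ has a solution on $[t_0,\infty)$.

\medskip
The existence of solutions is part of the setting of \cite{sj}, where it is treated as a consequence of the first clause. It is automatic for locally integrable weights. We state it explicitly because continuity almost everywhere does not guarantee it. From the first clause we use only measurability.

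\begin{thm}\label{thm2}
Under A3 and A4, system \eqref{ct} achieves global agreement if and only if $\G^p$ is quasi-strongly connected.
\end{thm}

\begin{thm}\label{thm3}
Under A3 and A4, system \eqref{ct} achieves global $\epsilon$-agreement if and only if
\begin{itemize}
\item[(a)] $\G^p$ is quasi-strongly connected, and
\item[(b)] for some $a_*,\tau_0>0$, we have $W_{ij}[t,t+\tau_0]\ge a_*$ for all $t\ge0$ and $(j,i)\in\E^p$.
\end{itemize}
In that case, with $D=(n-1)A$ and $\omega_0=e^{-\theta[0,\infty]}$, for all $t\ge t_0$,
\begin{equation}\label{rate2}
\HH\Big(t+\tau_0\Big\lceil\frac{d_0\log2}{a_*}\Big\rceil\Big)\le\Big(1-\frac{\omega_0}{(4D)^{d_0}}\Big)\HH(t).
\end{equation}
\end{thm}

\begin{remark}
The factor in \cite[Theorem 3]{sj}, over the same time span, is $1-\frac12m_0^{d_0}$ with $m_0=\omega_0^2/(4D)$. Since $\omega_0\le1$, it follows from \eqref{rate2}.
\end{remark}

\subsection{Preliminaries}

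Write \eqref{ct} as $\dot x=Q(t)x$, where $Q_{ij}=W_{ij}$ for $i\ne j$ and $Q\one=0$. We need the classical comparison principle for such systems.

\begin{lem}\label{comp}
Under A4, the matrix $\Phi(t,s)$ is well defined and stochastic. If $v$ is absolutely continuous on $[s,t]$ and $\dot v\le Qv$ almost everywhere, then $v(t)\le\Phi(t,s)v(s)$. The same holds with both inequalities reversed.
\end{lem}

\begin{proof}
Let $x$ be a solution with $x(s)\ge v(s)$, and put $z=v-x$. The function $M=\max_iz_i$ is absolutely continuous. At almost every time, an index $i$ with $z_i=M$ satisfies
\[
\dot M=\dot z_i\le\sum_{j\ne i}W_{ij}(z_j-z_i)\le0,
\]
where the equality holds because $M-z_i$ has a minimum at that time. Hence $v(t)\le x(t)$. Taking for $v$ another solution gives uniqueness, so $x(t)$ is a linear function of $x(s)$. Taking $v=0$ gives $\Phi\ge0$, and $\Phi\one=\one$ because $\one$ is a solution. For the reversed inequalities, replace $v$ by $-v$.
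\end{proof}

We apply the lemma twice. First, let $F$ contain every arc leaving $S$. Entry $i$ of $Q\one_S$ is at most $0$ for $i\in S$ and at most $w_F$ for $i\notin S$. So $v(u)=\one_S+w_F[s,u]\one$ satisfies $\dot v\ge Qv$, and \emph{inequality \eqref{leak} holds in continuous time}. (It is trivial if $w_F[s,t]=\infty$.) Proposition \ref{nec} therefore applies to \eqref{ct}.

The second application gives the contraction.

\begin{prop}\label{contr}
Assume A3 and A4, and let $\G^p$ be quasi-strongly connected. Put $b(u)=\min_{(j,i)\in\E^p}W_{ij}(u)$. If $t_0\le s\le t$ and $b[s,t]\ge d_0/(2D)$, then
\[
\HH(t)\le\Big(1-e^{-\theta[s,\infty]}(4D)^{-d_0}\Big)\HH(s).
\]
\end{prop}

\begin{proof}
Since $\HH$ is non-increasing, we may assume that $\theta[s,\infty]<\infty$ and, after decreasing $t$, that $b[s,t]=d_0/(2D)$.\footnote{This uses the continuity of $t\mapsto b[s,t]$, which is clear for locally integrable weights. It also holds under A4 alone, with values in $[0,\infty]$. The solution starting from $\ee_i$ at a time $u$ satisfies $-\dot x_i\ge\frac12\sum_{j\ne i}W_{ij}$ almost everywhere just after $u$. So the weights are integrable on a right neighborhood of $u$, which gives right continuity. Left continuity is monotone convergence.}
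By A3, every persistent weight lies between $b$ and $Ab$. So $Q_{ij}\ge bN_{ij}$ for $i\ne j$, and $-Q_{ii}\le Db+\theta$. In other words,
\begin{equation}\label{key}
Q(u)\ge b(u)N-\big(Db(u)+\theta(u)\big)I.
\end{equation}
The nonnegative matrix
\[
Y(u)=e^{-Db[s,u]-\theta[s,u]}\,e^{b[s,u]N}
\]
satisfies $Y(s)=I$ and $\dot Y=(bN-(Db+\theta)I)Y\le QY$. Lemma \ref{comp}, applied to each column, gives $\Phi(t,s)\ge Y(t)$. Since $e^{N/(2D)}\ge I+N/(2D)$, it follows that
\[
\Phi(t,s)\ge e^{-\theta[s,\infty]}\,e^{-d_0/2}\Big(I+\frac N{2D}\Big)^{d_0}.
\]
Now apply Lemma \ref{markov} and use $2\sqrt e<4$.
\end{proof}

By \eqref{tail}, for $s\ge s_0$ the factor in Proposition \ref{contr} is at most $\rho=1-\frac12(4D)^{-d_0}<1$.

\subsection{Proof of Theorem \ref{thm2}}

\noindent\emph{Sufficiency.} By A3 and persistence, $b[s,\infty]=\infty$ for every $s$. So for each $s\ge\max\{s_0,t_0\}$, Proposition \ref{contr} provides a time $t$ with $\HH(t)\le\rho\HH(s)$. As $\HH$ is non-increasing, its limit is $0$.

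\medskip
\noindent\emph{Necessity.} This is Proposition \ref{nec}(i).\hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}

Conditions (a) and (b) are necessary by Proposition \ref{nec}. Conversely, assume both and put $T=\tau_0\lceil d_0\log2/a_*\rceil$. For any persistent arc $(j,i)$ and any $t\ge0$, A3 and (b) give
\[
b[t,t+T]\ge\frac{W_{ij}[t,t+T]}{A}\ge\frac{d_0\log2}{A}\ge\frac{d_0}{2D}.
\]
Proposition \ref{contr} now yields \eqref{rate2}. Applied on $[t+s_0,t+s_0+T]$, it also yields $\HH(t+s_0+T)\le\rho\HH(t)$, which is global $\epsilon$-agreement.\hfill$\square$

\section{Discussions}

We now identify what is taken from earlier work, and then compare the two models.

\subsection{Relation to Earlier Proofs}

The three characterizations are due to Shi and Johansson \cite{sj}, and several of our tools are well known.
\begin{itemize}
\item Lemma \ref{markov} belongs to the theory of ergodicity coefficients \cite{hajnal,seneta}. Lemma \ref{comp} is a linear form of Kamke's comparison theorem \cite{kamke}.
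\item Bounding a matrix product below by a sum, as in Section 3.2, is a standard device; see \cite{jlm} and \cite[Lemma 3]{xia}. We claim no new idea for that subsection.
\item Estimates across a cut, similar to \eqref{leak}, appear in \cite[Lemma 1]{moreau}, \cite{sj} and \cite[Lemma 4]{xia}. Indicator vectors are used to estimate transition matrices in \cite{mh}.
\item For piecewise constant weights, it is standard to shift the diagonal and expand a matrix exponential \cite{renbeard}.
\end{itemize}

The simplification lies in two steps, which we have not seen used for these theorems. Lemma \ref{delete} replaces the four necessity arguments of \cite{sj}. It needs neither infinite products nor two disjoint groups of nodes without incoming persistent arcs. Inequality \eqref{key} replaces the induction over layers, together with its stopping times and its case distinction on the belief of the center. The non-persistent arcs cost a single scalar factor, so they need no separate perturbation argument.

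One could also approach Theorem \ref{thm2} by rescaling time and invoking a general connectivity criterion, such as those of \cite{moreau,pc}. That moves the work into the proof of the criterion, and the rate in Theorem \ref{thm3} would still have to be derived. Those criteria do cover unbalanced weights and delays, which Proposition \ref{contr} does not.

The present argument also avoids two difficulties in the continuous-time proof of the preprint \cite{sj}. The first stopping time there is infinite when no persistent arc enters the chosen center. Also, the bound $b[t,t+\tau_0]\ge a_*$ is used there, although a minimum of weights can have a smaller integral than each of them; A3 gives $a_*/A$. Estimate \eqref{rate2} confirms that the stated rate is nevertheless correct.

\subsection{Discrete-time vs.\ Continuous-time}

In both models, sufficiency rests on a lower bound for the diagonal of the system matrix. It is supplied by A2 in Section 3.2 and by A3 in \eqref{key}. Using both assumptions gives the discrete-time analogue of Theorem \ref{thm2}. This was left open in \cite{sj} and proved in \cite[Theorem 1]{xia}, under a weaker balance condition, by the layer method. Under A3 it takes a few lines.

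\begin{prop}
Under A1, A2 and A3, system \eqref{dt} achieves global agreement if and only if $\G^p$ is quasi-strongly connected.
\end{prop}

\begin{proof}
Necessity is Proposition \ref{nec}(i). For sufficiency, define $b$ and $D$ as in Section 4 and put $\gamma(u)=\min_iW_{ii}(u)\in[\eta,1]$. Then
\[
W\ge\gamma\,(I+bN),\qquad -\log\gamma\le\frac{1-\gamma}{\gamma}\le\frac{Db+\theta}{\eta}.
\]
Since $b\le1$ and $b[t_0,\infty]=\infty$, the time after $t_0$ splits into consecutive windows with $1\le b[s,t]\le2$. On each of them $\Phi(t,s)\ge\kappa(I+N)$, where $\kappa=e^{-(2D+\theta[0,\infty])/\eta}>0$. By Lemma \ref{markov}, every $d_0$ windows multiply $\HH$ by at most $1-\kappa^{d_0}$.
\end{proof}

\section{Conclusions}

The agreement theorems of Shi and Johansson for arc-balanced networks follow, under their assumptions, from two entrywise bounds on the transition matrix. An upper bound on the influence crossing a cut gives all the necessary conditions. A lower bound in terms of the adjacency matrix of the persistent graph gives sufficiency and the convergence rates.

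\end{document}
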